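\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\Ac}{\mathsf{Ac}}
\newcommand{\pos}{\mathsf{V}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\hK}{\widehat{\mathsf{K}}}
\newcommand{\CK}{\mathsf{C}_G}
\newcommand{\X}{\mathsf{X}}
\newcommand{\CGS}{\mathcal{G}}
\newcommand{\kd}{\mathsf{kd}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\langK}{\lang^{\mathsf{K}}}
\newcommand{\langCK}{\lang^{\mathsf{C}}}
\newcommand{\tile}{\mathsf{tile}}
\newcommand{\sw}{\mathsf{switch}}
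\newcommand{\flag}{\mathsf{flag}}
\newcommand{\pout}{\mathsf{out}}
\newcommand{\pin}{\mathsf{in}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\down}{\mathsf{down}}
\newcommand{\row}{\mathsf{row}}

\title{Axiomatizability and Common Knowledge of Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sierra Miranda and Studer describe higher-order knowledge of strategies by information perspectives. We ask whether the resulting logic can be axiomatized. For two or more agents it cannot: validity is $\Pi^0_1$-complete already for formulas whose only modalities are two individual knowledge operators. Further, the formulas valid under a fixed perspective are recursively enumerable if and only if this perspective makes all strategies common knowledge, and then they are decidable. Finally, we consider uniform strategies. There, the same dichotomy holds in the presence of the next-operator, while validity is decidable if only individual knowledge operators are used.
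\end{abstract}

\section{Introduction}

What an agent learns from watching a game depends on what she knows about how the others play. Every logic of knowledge and strategies has to take a position on this point. The classical options are the informed semantics, in which the strategies are commonly known, and the uninformed semantics, in which they are hidden, see~\cite{MM18}. Intermediate situations are treated in~\cite{BKLMMR21,HM18}.

Sierra Miranda and Studer~\cite{SS25} extend this picture to higher orders. Each state of their model carries an \emph{information perspective}, a set of words over the agents, where the word $abc$ records that $a$ knows that $b$ knows the strategy of~$c$. They show that positive introspection holds, that negative introspection fails, and that the latter is restored by common knowledge of all strategies. They also prove that model checking is decidable in the absence of common knowledge operators.

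The algorithmic results of these papers concern model checking. We ask instead whether the laws found in~\cite{SS25} can be extended to a complete list, and how the answer depends on the perspective. We are not aware of earlier work on this question. One would expect a mild weakening of multi-agent $\mathsf{S5}$, since the familiar non-axiomatizability results in the area use much richer languages. They rely on common knowledge together with unbounded temporal operators~\cite{HV89}, on propositional quantifiers~\cite{AT02}, or on strategy quantifiers. For the last case, satisfiability in Strategy Logic is undecidable~\cite{MMPV17}, and Pshenitsyn~\cite{Psh26} recently showed that it is computably isomorphic to second-order arithmetic.

\textbf{Contribution.}
We show that information perspectives make the basic language of epistemic logic non-axiomatizable. With at least two agents, validity is $\Pi^0_1$-complete for formulas built from atoms, Boolean connectives, and two operators $\K_a$ and $\K_b$ (Theorem~\ref{th:main}). The lower bound persists if only truthful perspectives are admitted. Dropping the finiteness of game structures does not help either, as validity then becomes $\Pi^1_1$-hard (Theorem~\ref{th:infinite}).

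We then fix a perspective and consider the formulas that are valid under it. If all strategies are common knowledge, these formulas form a decidable set, even with operators for next and common knowledge. For every other perspective, they are not recursively enumerable (Corollary~\ref{c:dichotomy}). One missing word, however long, is enough. Thus no finite level of mutual knowledge of strategies can replace common knowledge here, just as in the consensus problem of~\cite{SS25}.

Strategies in~\cite{SS25} need not respect the observations of their owners. We also study what happens if they are required to do so. With the next-operator, the dichotomy remains true (Theorem~\ref{th:uniformX}). With individual knowledge operators alone, validity becomes decidable (Theorem~\ref{th:uniformK}).

The lower bounds rest on the observation that an agent who does not know a strategy quantifies over it, while an instance of negative introspection singles out the states where it has become known. This simulates a propositional quantifier. The main work is to make the simulation reliable in an arbitrary game, after an arbitrary history. We encode grids by two equivalence relations as \AA gotnes, van Ditmarsch, and French do for quantified announcements~\cite{ADF16}. To reach the whole grid without common knowledge, we adapt the spy point technique of hybrid logic~\cite{BS95}, with one strategic choice taking the role of the nominal.

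\section{The model}

We recall the definitions of~\cite{SS25}. There are countably infinitely many atoms and a finite set $\Ag$ of agents. Throughout, we assume $|\Ag|\geq 2$.

\begin{definition}
A \emph{concurrent game structure} $\CGS$ consists of finite non-empty sets $\Ac$ of actions and $\pos$ of positions, a transition function $\E:\pos\times\Ac^{\Ag}\to\pos$, a set $\ell(v)$ of atoms for each position $v$, and, for each agent $x$, equivalence relations on positions and on actions, both written $\sim_x$.
\end{definition}

A \emph{history} of \emph{duration} $n$ is a sequence $\rho=v_0\alpha_1v_1\ldots\alpha_nv_n$ with $\alpha_i\in\Ac^{\Ag}$ and $v_{i+1}=\E(v_i,\alpha_{i+1})$. Its prefix of duration $i$ is $\rho_{\leq i}$. We write $\rho\sim_x\rho'$ if the two histories have equal duration and all corresponding positions and actions are $\sim_x$-related.

A \emph{strategy} maps histories to actions, and an \emph{assignment} $\chi$ gives each agent a strategy. The history $\rho$ is \emph{consistent with $\chi$ for} $S\subseteq\Ag$ if $\alpha_{i+1}(c)=\chi(c)(\rho_{\leq i})$ for all $i<n$ and $c\in S$. If this holds for $S=\Ag$, we call $\rho$ a \emph{play} of $\chi$. The set $P_n(\chi)$ of plays of duration $n$ contains exactly one history for each initial position.

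\begin{definition}
Let $\F$ be the set of words over $\Ag$ of length at least two in which neighbouring letters differ. An \emph{information perspective} is a set $\I\subseteq\F$. For an agent $x$, we put
\begin{align*}
\I_x&:=\{x\}\cup\{y\in\Ag \mid xy\in\I\},\\
\I[x]&:=\{w\in\F \mid xw\in\I\}\cup\{w\in\I \mid w\text{ begins with }x\}.
\end{align*}
We call $\I$ \emph{fully informed} if $\I=\F$, and \emph{truthful} if it is closed under suffixes of length at least two.
\end{definition}

So $\F$ is the perspective in which all strategies are common knowledge. Since $xxy\notin\F$, we have $(\I[x])_x=\I_x$. Hence
\begin{equation}\label{eq:grow}
\I[x]\subseteq\I' \quad\text{implies}\quad \I_x\subseteq\I'_x .
\end{equation}

\begin{definition}
A \emph{state} is a triple $Z=(\chi,\I,\rho)$ of an assignment, a perspective, and a history. It is \emph{$x$-consistent} if $\rho$ is consistent with $\chi$ for $\I_x$. A state $Z'=(\chi',\I',\rho')$ is an \emph{$x$-successor} of $Z$ if both states are $x$-consistent, $\chi$ and $\chi'$ agree on $\I_x$, $\I[x]\subseteq\I'$, and $\rho\sim_x\rho'$.
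\end{definition}

The language $\langCK$ has atoms, Boolean connectives, and the operators $\K_x$, $\X$, and $\CK$ for $G\subseteq\Ag$. Omitting $\CK$ gives $\lang$, and omitting also $\X$ gives $\langK$. We write $\hK_x$ for $\lnot\K_x\lnot$ and $\kd(\phi)$ for the nesting depth of knowledge operators in $\phi$.

\begin{definition}
Truth at $Z=(\chi,\I,\rho)$, written $Z\Vdash\phi$, is given by the Boolean clauses and the following ones:
\begin{enumerate}
\item $Z\Vdash p$ if{f} $p\in\ell(v)$ for the last position $v$ of $\rho$;
\item $Z\Vdash\K_x\phi$ if{f} $\phi$ is true at all $x$-successors of $Z$;
\item $Z\Vdash\CK\phi$ if{f} $\phi$ is true at all states reached from $Z$ by one or more successor steps of agents in $G$;
\item $Z\Vdash\X\phi$ if{f} $(\chi,\I,\rho^+)\Vdash\phi$, where $\rho^+$ continues $\rho$ by the actions $\chi(c)(\rho)$ and the resulting position.
\end{enumerate}
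A formula is \emph{valid} if it is true at all states of all concurrent game structures. It is \emph{$\I$-valid} if it is true at all those states whose perspective is $\I$. The notions \emph{satisfiable} and \emph{$\I$-satisfiable} are dual.
\end{definition}

An \emph{epistemic model} is a Kripke model whose relations $\sim_x$ are equivalence relations~\cite{FHMV95}. We regard every set of histories of equal duration as an epistemic model, with atoms evaluated at the last position.

\begin{lemma}\label{l:full}
Let $\rho\in P_n(\chi)$. The $x$-successors of $(\chi,\F,\rho)$ are the states $(\chi,\F,\rho')$ with $\rho'\in P_n(\chi)$ and $\rho\sim_x\rho'$. Hence an $\langK$-formula is true at $(\chi,\F,\rho)$ if{f} it is true at $\rho$ in the epistemic model $P_n(\chi)$.
\end{lemma}
\begin{proof}
We have $\F_x=\Ag$ and $\F[x]=\F$.
\end{proof}

\section{Unknown strategies}\label{s:unknown}

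We fix two distinct agents $a,b$ and an atom $t$. An \emph{$ab$-formula} is an $\langK$-formula that mentions no other agents. First, we describe the fully informed states that $a$ considers possible.

\begin{definition}
A \emph{choice model} is an epistemic model together with a partition of its points into \emph{blocks}. A \emph{selection} is a submodel that contains exactly one point of each block.
\end{definition}

Two points from different blocks always lie in a common selection. For a state $Z=(\chi,\I,\rho)$ with $\rho$ of duration $n$, let $W_Z$ consist of the histories of duration $n$ that are consistent with $\chi$ for $\I_a$. We put two histories in the same block if they have the same initial position.

\begin{lemma}\label{l:selection}
The selections of $W_Z$ are exactly the sets $P_n(\chi')$ where $\chi'$ agrees with $\chi$ on $\I_a$.
\end{lemma}
\begin{proof}
Each such $P_n(\chi')$ is a selection. Conversely, let $T$ be a selection. Distinct members of $T$ have no prefix in common. So for each $c\notin\I_a$, there is a strategy $\chi'(c)$ that prescribes, at every proper prefix of a member of $T$, the next action of $c$ in that member. Put $\chi'(c):=\chi(c)$ for $c\in\I_a$. Then $T\subseteq P_n(\chi')$, and equality follows as both sets are selections.
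\end{proof}

Agent $a$ also considers states that are only partly informed. We filter them out by negative introspection. Let
\[
\nu:=\hK_a t\to\K_a\hK_a t,\qquad \gamma_0:=\nu,\qquad \gamma_{k+1}:=\nu\land\K_a\gamma_k\land\K_b\gamma_k .
\]
These formulas hold everywhere in every epistemic model. For an $ab$-formula~$\Phi$, we set
\[
Q(\Phi):=\hK_a\K_a t\ \land\ \hK_a\K_a\lnot t\ \land\ \K_a(\gamma_{\kd(\Phi)}\to\Phi).
\]

\begin{definition}
Let $W$ be a choice model and $H$ a $\sim_a$-class of $W$. The pair $(W,H)$ \emph{supports} $\Phi$ if
\begin{enumerate}
\item in every selection $T$, the formula $\Phi$ is true at all points of $T\cap H$, and
\item there are selections $T_1$ and $T_0$, both meeting $H$, such that $t$ is true throughout $T_1\cap H$ and false throughout $T_0\cap H$.
\end{enumerate}
\end{definition}

The next lemma says what $Q(\Phi)$ guarantees in an arbitrary game.

\begin{lemma}\label{l:extract}
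If $Q(\Phi)$ is satisfiable, then some pair $(W,H)$ with finite $W$ supports~$\Phi$.
\end{lemma}
\begin{proof}
Let $Z=(\chi,\I,\rho)$ satisfy $Q(\Phi)$, and let $n$ be the duration of $\rho$. As $Z$ has an $a$-successor, it is $a$-consistent, so $\rho\in W_Z$. Let $W:=W_Z$ and let $H$ be the $\sim_a$-class of $\rho$ in $W$.

Let $T$ be a selection and $w\in T\cap H$. Write $T=P_n(\chi')$ as in Lemma~\ref{l:selection}. Then $(\chi',\F,w)$ is an $a$-successor of $Z$. It satisfies $\gamma_{\kd(\Phi)}$ by Lemma~\ref{l:full}, and hence it satisfies $\Phi$. By the same lemma, $\Phi$ is true at $w$ in $T$.

For the second condition, take an $a$-successor $Z'=(\chi',\I',\rho')$ of $Z$ that satisfies $\K_a t$. Let $T_1$ be a selection of $W_{Z'}$ containing $\rho'$. By Lemma~\ref{l:selection}, $T_1=P_n(\chi'')$, where $\chi''$ agrees with $\chi'$ on $\I'_a$. By~\eqref{eq:grow}, $\chi''$ agrees with $\chi$ on $\I_a$. Thus $T_1$ is a selection of $W$, and $\rho'\in T_1\cap H$. For each $w\in T_1\cap H$, the state $(\chi'',\F,w)$ is an $a$-successor of $Z'$, so $t$ is true at $w$. We obtain $T_0$ from $\hK_a\K_a\lnot t$ in the same way.
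\end{proof}

Conversely, there are games in which $Q$ acts as a universal quantifier over $t$. For an epistemic model $M$ and $Y\subseteq M$, let $M[Y]$ be $M$ with $t$ true exactly on $Y$. Let $\J^\circ$ be the set of words in $\F$ that do not end in $ab$. This perspective is truthful, and $\J^\circ\subseteq\J^\circ[x]$ for all $x$. So if the perspective of a state contains $\J^\circ$, the same is true of its successors.

\begin{lemma}\label{l:realize}
Let $M$ be a finite epistemic model for $a$ and $b$ with a $\sim_a$-class $H$. Assume that for every $Y\subseteq M$, the $ab$-formula $\Phi$ is true throughout $H$ in $M[Y]$. Then there are a concurrent game structure $\CGS_M$, an assignment $\chi$, and a play $\rho$ of $\chi$ such that
\[
(\chi,\J,\rho)\Vdash Q(\Phi)\quad\text{whenever}\quad \J^\circ\subseteq\J\subseteq\F\setminus\{ab\}.
\]
\end{lemma}
\begin{proof}
The actions of $\CGS_M$ are $0$ and $1$, and no agent distinguishes them. We set
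\[
\pos:=M\times\{*,0,1\}\quad\text{and}\quad \E((d,i),\alpha):=(d,\alpha(b)).
\]
The atom $t$ holds at $(d,i)$ if{f} $i=1$, and the other atoms are evaluated at $d$. We let $(d,i)\sim_x(d',i')$ if $d\sim_x d'$ and either both or none of $i,i'$ are $*$. Here all agents other than $a$ use the relation $\sim_b$ of $M$.

Call a history \emph{standard with base $d$} if it has duration $1$ and starts in $(d,*)$. A history indistinguishable from a standard one is standard, and two standard histories are $\sim_x$-related if{f} their bases are. Let $\rho^\chi_d$ be the standard play of $\chi$ with base $d$, and let $Y_\chi$ be the set of those $d$ for which $t$ holds at $\rho^\chi_d$.

\emph{Claim 1. If $Z=(\chi,\I,\rho)$ is $a$-consistent, $\rho$ is standard, and $ab\notin\I$, then $Z\Vdash\hK_a\K_a t\land\hK_a\K_a\lnot t\land\lnot\nu$.}

Let $d$ be the base of $\rho$, and obtain $\chi^i$ from $\chi$ by letting $b$ always play $i$. Both states $Z^i:=(\chi^i,\F,\rho^{\chi^i}_d)$ are $a$-successors of $Z$. By Lemma~\ref{l:full}, $Z^1\Vdash t\land\K_a t$ and $Z^0\Vdash\K_a\lnot t$. The claim follows.

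\emph{Claim 2. Let $Z=(\chi,\I,\rho^\chi_d)$ with $\J^\circ\subseteq\I$ and $Z\Vdash\gamma_k$. An $ab$-formula $\psi$ with $\kd(\psi)\leq k$ is true at $Z$ if{f} it is true at $d$ in $M[Y_\chi]$.}

We use induction on $\psi$, for all $Z$ and $k$ at once. Only the case $\psi=\K_x\psi'$ needs an argument. Since $Z\Vdash\nu$, Claim~1 gives $ab\in\I$. So $\I$ contains all words of length two. By~\eqref{eq:grow}, every $x$-successor of $Z$ has the form $(\chi,\I',\rho^\chi_{d'})$ with $d'\sim_x d$. Each such $d'$ occurs, for instance with $\I'=\F$. All these successors satisfy $\gamma_{k-1}$ and have $\J^\circ\subseteq\I'$, so the induction hypothesis applies to them. This proves the claim.

Now take any $\chi$ and $d\in H$, and let $Z:=(\chi,\J,\rho^\chi_d)$. Claim~1 yields the first two conjuncts of $Q(\Phi)$. Let $Z'=(\chi',\I',\rho')$ be an $a$-successor of $Z$ that satisfies $\gamma_{\kd(\Phi)}$. Then $\rho'$ is standard with a base $d'\in H$, and $\J^\circ\subseteq\I'$. By Claim~1, $ab\in\I'$. Hence $\I'_a=\Ag$, and $a$-consistency gives $\rho'=\rho^{\chi'}_{d'}$. By Claim~2 and the assumption on $M$, we conclude $Z'\Vdash\Phi$.
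\end{proof}

Lemma~\ref{l:extract} produces valid formulas that reflect how strategies can be pieced together. Here is a small instance.

\begin{example}
Let $\Phi:=\hK_a p\land\hK_a\lnot p\land(\K_a t\lor\K_a\lnot t)$, and suppose that $(W,H)$ supports $\Phi$. Then $T_1\cap H$ has at least two points. Take $w_0\in T_0\cap H$. Some $w_1\in T_1\cap H$ lies outside the block of $w_0$, and a selection containing $w_0$ and $w_1$ refutes $\K_a t\lor\K_a\lnot t$. Hence $\lnot Q(\Phi)$ is valid.
\end{example}

\section{Tilings}\label{s:tilings}

A \emph{tiling system} is a finite set $\Theta$ of tiles with two binary relations $R_1,R_2$. Let $e_1:=(1,0)$ and $e_2:=(0,1)$. A \emph{tiling} of $\mathbb N^2$ or of $(\mathbb Z/N\mathbb Z)^2$ is a map $h$ from that set to $\Theta$ such that $h(z)\,R_i\,h(z+e_i)$ for all $z$ and $i\in\{1,2\}$. A tiling of $(\mathbb Z/N\mathbb Z)^2$ for some $N\geq1$ is called \emph{periodic}. We use two classical results.
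\begin{enumerate}
\item Whether $\Theta$ has a periodic tiling is $\Sigma^0_1$-complete~\cite{GK72}, see also~\cite{Jea10}.
\item Whether $\Theta$ has a tiling of $\mathbb N^2$ in which a given tile $\theta_0$ occurs infinitely often in the bottom row is $\Sigma^1_1$-complete~\cite{Har85}.
\end{enumerate}

Given $\Theta$, the \emph{sorts} are the tiles and the symbols $\sw$, $\flag$, $\pout_1$, $\pin_1$, $\pout_2$, $\pin_2$. Each sort gets its own atom, different from $t$. In formulas, a sort stands for the statement that its atom is true and the atoms of all other sorts are false. So a point has at most one sort. We put $\tile:=\bigvee\Theta$ and call the points satisfying this formula \emph{tile points}.

An \emph{$i$-path} from $w$ to $w'$ is a sequence $w\sim_b u\sim_a u'\sim_b w'$ where $u$ has sort $\pout_i$, $u'$ has sort $\pin_i$, and $w'$ is a tile point. The corresponding modalities are
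\[
\langle i\rangle\psi:=\hK_b(\pout_i\land\hK_a(\pin_i\land\hK_b(\tile\land\psi)))\quad\text{and}\quad[i]\psi:=\lnot\langle i\rangle\lnot\psi .
\]

\begin{lemma}\label{l:grid}
Let $B$ be a non-empty set of tile points in an epistemic model. Assume for all $w\in B$:
\begin{enumerate}
\item for $i\in\{1,2\}$, some $i$-path starts in $w$, and each such path ends in a point $w'\in B$ such that the tile of $w$ is $R_i$-related to the tile of $w'$;
\item if a $1$-path followed by a $2$-path leads from $w$ to $u$, and a $2$-path followed by a $1$-path leads from $w$ to $u'$, then $u\sim_b u'$.
\end{enumerate}
Let $B_0$ be a set of representatives for $\sim_b$ on $B$. Then there are commuting maps $g_1,g_2:B_0\to B_0$ such that an $i$-path leads from $w$ to $g_i(w)$ for all $w\in B_0$. If $B$ is finite, then $\Theta$ has a periodic tiling.
\end{lemma}
\begin{proof}
The end of an $i$-path may be replaced by any $\sim_b$-equivalent tile point. So the maps exist by the first assumption, and they commute by the second. If $B$ is finite, then $g_i^{2N}=g_i^N$ for $N:=|B_0|!$. Fix $w\in B_0$. Assigning the tile of $g_1^{N+j}g_2^{N+k}(w)$ to $(j,k)$, for $0\leq j,k<N$, gives a periodic tiling.
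\end{proof}

The local tiling conditions are expressed by
\[
\Gamma:=\hK_a\tile\ \land\bigwedge_{\theta\in\Theta,\ i\in\{1,2\}}\K_b\Big(\theta\to\langle i\rangle\top\land[i]\bigvee_{\theta R_i\theta'}\theta'\Big).
\]
We abbreviate
\[
\on:=\hK_a(\sw\land t),\qquad \up:=\hK_b(\flag\land t),\qquad \down:=\hK_b(\flag\land\lnot t),
\]
and let $\Phi_\Theta$ be the conjunction of $\Gamma$ and the following formulas:
\begin{gather}
\hK_a\sw\ \land\ (\sw\land\lnot t\to\lnot\on),\label{eq:switch}\\
\bigwedge_{\varepsilon\in\{\on,\lnot\on\}}\big(\varepsilon\to\K_b(\flag\to\varepsilon)\land[1]\varepsilon\land[2]\varepsilon\big),\label{eq:spy}\\
(\tile\to\hK_b\flag)\ \land\ \lnot(\up\land\down),\label{eq:flag}\\
\lnot\big(\langle1\rangle\langle2\rangle\up\land\langle2\rangle\langle1\rangle\down\big).\label{eq:square}
\end{gather}
The switch will force all paths to return to the class $H$, and the flags will force them to commute. We start with the intended models.

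\begin{lemma}\label{l:torus}
If $\Theta$ has a periodic tiling, then some $M$ and $H$ satisfy the assumption of Lemma~\ref{l:realize} for $\Phi_\Theta$.
\end{lemma}
\begin{proof}
Let $h$ tile $(\mathbb Z/N\mathbb Z)^2$. For each $z$ in this torus, $M$ has a $\sim_b$-class of six points, called the \emph{cell} $z$. Their sorts are $h(z)$, $\flag$, $\pout_1$, $\pin_1$, $\pout_2$, and $\pin_2$. One further point has sort $\sw$ and forms a $\sim_b$-class by itself. The $\sim_a$-class $H$ consists of the switch, all flags, and all tile points. Each other $\sim_a$-class consists of the $\pout_i$-point of a cell $z$ and the $\pin_i$-point of the cell $z+e_i$.

Consider $M[Y]$ and a point of $H$. There is no $i$-path from the switch, and the only $i$-path from a point in cell $z$ ends in the tile point of $z+e_i$. This gives $\Gamma$. Formula~\eqref{eq:switch} holds because there is exactly one switch. Formula~\eqref{eq:spy} holds because $\on$ has the same value throughout $H$. Finally, \eqref{eq:flag} and~\eqref{eq:square} hold because each cell has exactly one flag and $z+e_1+e_2=z+e_2+e_1$.
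\end{proof}

For the converse, we must deal with an arbitrary choice model. Its blocks are not known to us, and changing a selection may remove points or attach new ones anywhere. We therefore first locate some blocks in which a change has a predictable effect.

\begin{lemma}\label{l:sound}
If $(W,H)$ supports $\Phi_\Theta$ and $W$ is finite, then $\Theta$ has a periodic tiling.
\end{lemma}
\begin{proof}
Let $T_1$ and $T_0$ be as in the definition of support.

\emph{Step 1: the switch.}
By~\eqref{eq:switch}, there are switches $s_1\in T_1\cap H$ and $s_0\in T_0\cap H$. The atom $t$ is true at $s_1$ and false at $s_0$. In a selection containing both points, \eqref{eq:switch} would fail at $s_0$. Hence they lie in the same block.

\emph{Step 2: returning to $H$.}
Let $T$ be a selection containing $s_1$, and let $w\in T\cap H$ be a tile point. Let $w'$ be a flag of $T$ with $w\sim_b w'$, or the end of an $i$-path from $w$ in $T$. We show $w'\in H$.

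By Step~1, $T':=(T\setminus\{s_1\})\cup\{s_0\}$ is a selection. It still contains $w$, $w'$, and the path, if there is one, since none of these points is a switch. In $T$, the formula $\on$ is true at $w$. In $T'$, it is false at $s_0$ by~\eqref{eq:switch}, and hence it is false at $w$. Applying~\eqref{eq:spy} in both selections, we find that $\on$ is true at $w'$ in $T$ and false at $w'$ in $T'$. So its witness in $T$ belongs to $T\setminus T'=\{s_1\}$. Thus $w'\sim_a s_1$, which means $w'\in H$.

Let $B$ be the set of tile points in $T_1\cap H$. By $\Gamma$ and what we just proved, $B$ is non-empty and satisfies the first assumption of Lemma~\ref{l:grid} in the model $T_1$.

\emph{Step 3: the flags.}
Let $w\in B$. By~\eqref{eq:flag}, there is a flag $f^1_w\in T_1$ with $w\sim_b f^1_w$. It lies in $H$ by Step~2, so it satisfies $t$.

Obtain a selection $T$ from $T_1$ by replacing every flag with the point of $T_0$ in the same block. Then $T$ contains $s_1$ and $w$, and every flag of $T$ belongs to $T_0$. By~\eqref{eq:flag} and Step~2, there is a flag $f^0_w\in T\cap H$ with $w\sim_b f^0_w$. It lies in $T_0\cap H$, so it satisfies $\lnot t$. In a selection containing both $f^1_w$ and $f^0_w$, formula~\eqref{eq:flag} would fail at $f^1_w$. Hence these two flags lie in the same block.

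\emph{Step 4: commutation.}
Let $w$, $u$, and $u'$ be as in the second assumption of Lemma~\ref{l:grid}, with all paths in $T_1$. Then $u,u'\in B$. Suppose $u\not\sim_b u'$, so that $f^1_u\neq f^1_{u'}$. By Step~3, replacing $f^1_{u'}$ with $f^0_{u'}$ in $T_1$ gives a selection. It contains the four paths, as these have no flags. In this selection, $\up$ is true at $u$ and $\down$ is true at $u'$. This contradicts~\eqref{eq:square} at $w$.

Thus both assumptions of Lemma~\ref{l:grid} hold. Since $B$ is finite, we obtain a periodic tiling.
\end{proof}

\section{Validity}

We can now answer our first question.

\begin{theorem}\label{th:main}
Validity is $\Pi^0_1$-complete for $ab$-formulas, for $\langK$, and for $\lang$. In particular, the valid formulas of these languages and of $\langCK$ are not recursively enumerable. The lower bound also holds if all states, including successors, are required to have truthful perspectives.
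\end{theorem}
\begin{proof}
By Lemmas~\ref{l:extract}, \ref{l:realize}, \ref{l:torus}, and~\ref{l:sound},
\begin{equation}\label{eq:reduction}
Q(\Phi_\Theta)\text{ is satisfiable}\quad\text{if{f}}\quad\Theta\text{ has a periodic tiling.}
\end{equation}
This gives $\Pi^0_1$-hardness. Whenever a proof in Section~\ref{s:unknown} exhibits a successor, its perspective is $\F$, which is truthful. In Lemma~\ref{l:realize}, we may take the truthful perspective $\J^\circ$. So~\eqref{eq:reduction} also holds in the truthful variant.

For the upper bound, we use~\cite[Section~7]{SS25}. Let $\phi\in\lang$ have $\X$-depth $m$, and let $\rho$ have duration $n$. The truth value of $\phi$ at $(\chi,\I,\rho)$ can be computed from the game structure restricted to the atoms of $\phi$, the history $\rho$, the words in $\I$ of length at most $\kd(\phi)+2$, and the values of the strategies on histories of duration at most $n+m$. Searching through these finite data shows that satisfiability is recursively enumerable.
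\end{proof}

Next, we fix the perspective. The following lemma shows that a gap at any level of a perspective can be brought down to the first level.

\begin{lemma}\label{l:prefix}
Let $x_1\cdots x_k ab\in\F\setminus\I$ with $k\geq0$, and let $\rho$ be a play of $\chi$. Then
\[
(\chi,\F\setminus\{ab\},\rho)\Vdash\phi\quad\text{implies}\quad(\chi,\I,\rho)\Vdash\hK_{x_1}\cdots\hK_{x_k}\hK_a\phi .
\]
\end{lemma}
\begin{proof}
Since $\rho$ is a play, $(\chi,\I'',\rho)$ is an $x$-successor of $(\chi,\I',\rho)$ whenever $\I'[x]\subseteq\I''$. If $w\in\F$ and $xw\in\F\setminus\I'$, then $w$ does not begin with $x$, so $w\notin\I'[x]$. Hence $ab\notin\I^*$ for $\I^*:=\I[x_1]\cdots[x_k]$. It follows that $\I^*[a]\subseteq\F\setminus\{ab\}$. So steps of $x_1,\ldots,x_k,a$ lead from $(\chi,\I,\rho)$ to $(\chi,\F\setminus\{ab\},\rho)$.
\end{proof}

\begin{theorem}\label{th:fixed}
If $\I$ is not fully informed, then $\I$-validity for $\langK$ is $\Pi^0_1$-hard.
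\end{theorem}
\begin{proof}
Choose a word $x_1\cdots x_kab\in\F\setminus\I$, and use its last two letters as the agents $a$ and $b$ of the previous sections. If $\Theta$ has a periodic tiling, then
\[
\hK_{x_1}\cdots\hK_{x_k}\hK_a Q(\Phi_\Theta)
\]
is $\I$-satisfiable by Lemmas~\ref{l:torus}, \ref{l:realize}, and~\ref{l:prefix}. Conversely, if this formula is $\I$-satisfiable, then $Q(\Phi_\Theta)$ is satisfiable, and~\eqref{eq:reduction} applies.
\end{proof}

First-order logic is not axiomatizable over finite structures either, but it is over arbitrary ones. No such remedy is available here.

\begin{theorem}\label{th:infinite}
Suppose that game structures may have infinitely many positions. Then validity for $\langK$ is $\Pi^1_1$-hard, and so is $\I$-validity for every $\I\neq\F$.
\end{theorem}
\begin{proof}
Section~\ref{s:unknown} remains correct with the word \emph{finite} deleted, and neither Lemma~\ref{l:prefix} nor Steps~1--4 in the proof of Lemma~\ref{l:sound} use finiteness. Given $\theta_0\in\Theta$, take a new atom $\row$. Let $\Phi$ be the conjunction of $\Phi_\Theta$ with
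\begin{gather}
\hK_a(\tile\land\row)\ \land\ (\tile\land\row\to[1]\row),\label{eq:row}\\
\K_a\big(\tile\land\up\to\hK_b(\tile\land\row\land\lnot\theta_0)\land\langle1\rangle\up\big)\to\K_a(\tile\to\lnot\up).\label{eq:recur}
\end{gather}

Assume that a tiling of $\mathbb N^2$ has $\theta_0$ infinitely often in the bottom row. Build $M$ as in Lemma~\ref{l:torus}, with cells indexed by $\mathbb N^2$. The $\pin_i$-points without a partner form singleton $\sim_a$-classes, and $\row$ holds exactly at the tile points of the bottom row. Then $\Phi_\Theta$ and~\eqref{eq:row} hold throughout $H$ in every $M[Y]$. If~\eqref{eq:recur} failed, some cell of the bottom row and all cells to its right would avoid $\theta_0$. So Lemma~\ref{l:realize} applies, and $Q(\Phi)$ is satisfiable.

Conversely, let $(W,H)$ support $\Phi$. Take $B$ and the flags from the proof of Lemma~\ref{l:sound}. Apply Lemma~\ref{l:grid} with a set $B_0$ that contains a point $w$ satisfying $\row$. The tiles of the points $g_1^jg_2^k(w)$ form a tiling of $\mathbb N^2$, and all points $w_j:=g_1^j(w)$ satisfy $\row$. Suppose that no $w_j$ with $j\geq j_0$ has the tile $\theta_0$. In $T_1$, replace $f^1_u$ with $f^0_u$ for all $u\in B_0\setminus\{w_j\mid j\geq j_0\}$. Only flags are exchanged. By~\eqref{eq:flag}, a point of $B$ satisfies $\up$ in the new selection if{f} it is $\sim_b$-related to some $w_j$ with $j\geq j_0$. So~\eqref{eq:recur} fails there, a contradiction.

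By Lemma~\ref{l:extract}, this completes the reduction for validity. The claim about $\I$-validity follows as in Theorem~\ref{th:fixed}.
\end{proof}

\section{Common knowledge}

It remains to treat the fully informed perspective. Here the assignment never changes, and a standard filtration argument applies.

\begin{theorem}\label{th:full}
$\F$-validity is decidable for $\langCK$.
\end{theorem}
\begin{proof}
Let $\phi$ have $\X$-depth $m$. We decide whether $\phi$ is true at some state $(\chi,\F,\rho)$, treating two kinds of states separately.

Suppose that $\rho$ is not a play of $\chi$. Then neither this state nor any of its continuations has a successor. So all subformulas $\K_x\psi$ and $\CK\psi$ are true at them, and $\phi$ reduces to a Boolean combination of formulas $\X^jp$ with $j\leq m$. Every truth assignment to the latter occurs: take a line of $m+2$ positions, two actions, constant strategies, and a history of duration $1$ that deviates from these strategies. So this case amounts to propositional satisfiability.

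For plays, we use \emph{layered models}. Such a model consists of epistemic models $M_0,\ldots,M_m$ on the same set of points, whose relations satisfy ${\sim^{j+1}_x}\subseteq{\sim^j_x}$. At a point $w$ and a layer $j$, atoms and the operators $\K_x$ and $\CK$ refer to $M_j$, while $\X$ moves to layer $\min(j+1,m)$.

Let $\rho\in P_n(\chi)$. Continuing plays by $j$ steps is a bijection from $P_n(\chi)$ to $P_{n+j}(\chi)$. Under these bijections, the models $P_{n+j}(\chi)$ form a layered model. By Lemma~\ref{l:full}, $\phi$ has the same value at $(\chi,\F,\rho)$ as at $\rho$ in layer $0$. Conversely, a finite layered model yields a game with one action. Its positions are the pairs $(w,j)$, with the atoms of $w$ in $M_j$. The transition leads from $(w,j)$ to $(w,\min(j+1,m))$, and $(w,j)\sim_x(w',j')$ holds if{f} $j=j'$ and $w\sim^j_x w'$. As the relations are nested, $\phi$ has the same value at the fully informed state with history $(w,0)$ as at $w$ in layer $0$.

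So it suffices to bound the size of layered models. Identify two points if they satisfy the same subformulas of $\phi$ in every layer. On the quotient, take the transitive closures of the images of the relations $\sim^j_x$. These are again nested equivalence relations. By induction, all subformulas keep their truth values. Indeed, a witness against $\K_x\psi$ or $\CK\psi$ is mapped to a witness. If one of these formulas is true, it stays true along the relevant relations and between identified points, and it implies $\psi$, apart from the trivial case $G=\emptyset$. The quotient has at most $2^{(m+1)k}$ points, where $k$ is the number of subformulas of $\phi$.
\end{proof}

Theorems~\ref{th:fixed} and~\ref{th:full} together classify all information perspectives.

\begin{corollary}\label{c:dichotomy}
For each of $\langK$, $\lang$, and $\langCK$ and every information perspective $\I$, the following are equivalent:
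\begin{enumerate}
\item the set of $\I$-valid formulas is recursively enumerable;
\item the set of $\I$-valid formulas is decidable;
\item all strategies are common knowledge, that is, $\I=\F$.
\end{enumerate}
\end{corollary}

\section{Uniform strategies}

An assignment $\chi$ is \emph{uniform} if $\rho\sim_c\rho'$ implies $\chi(c)(\rho)=\chi(c)(\rho')$ for every agent $c$. In the \emph{uniform semantics}, only states with uniform assignments are admitted. Game structures are finite again. Note that a strategy is uniform if its value depends only on the duration of the history.

Lemma~\ref{l:selection} fails in this semantics, because plays with different initial positions can no longer be chosen independently. With the next-operator, we can let the unknown strategy act on the future instead. To do so, we need a formula that forces the game to be at its beginning.

\begin{theorem}\label{th:uniformX}
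In the uniform semantics, validity for $\lang$ is $\Pi^0_1$-complete, and Corollary~\ref{c:dichotomy} holds for $\lang$ and $\langCK$.
\end{theorem}
\begin{proof}
Let $\tau:=\X t$ and $\Delta:=\hK_a\K_a\tau\land\hK_a\K_a\lnot\tau$, and let $\nu'$ be $\nu$ with $\tau$ in place of $t$. Let $\Psi^b$ be the conjunction of $\Gamma$ with
\begin{gather}
\bigwedge_{\varepsilon\in\{\tau,\lnot\tau\}}\big(\K_a\varepsilon\to[1]\varepsilon\land[2]\varepsilon\big),\label{eq:uspy}\\
\lnot\big(\langle1\rangle\langle2\rangle\hK_b\tau\land\langle2\rangle\langle1\rangle\hK_b\lnot\tau\big).\label{eq:usquare}
\end{gather}
For $c\neq a$, let $\Psi^c$ be $\Psi^b$ with $c$ in place of $b$. We show that
\[
U_\Theta:=\Delta\land\bigwedge_{c\neq a}\K_a\Big(\hK_c\top\land(\X\hK_a\K_c\bot\to\Delta)\land(\nu'\to\Psi^c)\Big)
\]
is satisfiable if{f} $\Theta$ has a periodic tiling. We put $\J:=\F\setminus\{ab\}$ and note $\J[a]=\J$.

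Given a periodic tiling, take $M$ and $H$ from Lemma~\ref{l:torus} and $\CGS_M$ from Lemma~\ref{l:realize}. Consider $Z=(\chi,\J,(d,*))$ with $d\in H$ and $\chi$ uniform. Its $a$-successors have perspective $\J$ or $\F$. They satisfy $\hK_c\top$, as all states of duration $0$ do. The two constant strategies of $b$ show that $Z$ and its $a$-successors with perspective $\J$ satisfy $\Delta\land\lnot\nu'$. At an $a$-successor with perspective $\F$, the formula $\X\hK_a\K_c\bot$ is false by Lemma~\ref{l:full}. There, $\Psi^c$ is evaluated like $\Psi^b$ at a point of $H$ in $M$, with $\tau$ true on the set where $b$ plays $1$. By uniformity, this set is a union of $\sim_b$-classes, which gives~\eqref{eq:usquare}. Formula~\eqref{eq:uspy} holds since all paths end in $H$, and $\Gamma$ holds as before. Hence $Z\Vdash U_\Theta$.

Conversely, let $Z=(\chi,\I,\rho)$ satisfy $U_\Theta$ in some game. Then $Z$ is $a$-consistent. If $\I_a=\Ag$ or $|\Ac|=1$, then $(\chi,\F,\rho)$ is an $a$-successor of every $a$-successor of $Z$, which contradicts $\Delta$. So $|\Ac|\geq2$, and some agent lies outside $\I_a$. As $U_\Theta$ is symmetric in the agents other than $a$, we may assume $ab\notin\I$. We observe the following.
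\begin{equation}\label{eq:deviate}
\begin{gathered}
\text{If $(\chi,\I',\rho')$ is $a$-consistent, $ab\notin\I'$, and $\rho'$ has positive duration,}\\
\text{then }(\chi,\I',\rho')\Vdash\hK_a\K_b\bot.
\end{gathered}
\end{equation}
Indeed, obtain $\chi'$ from $\chi$ by giving $b$ a constant strategy that differs from her first action in $\rho'$. Then $(\chi',\I'[a],\rho')$ is an $a$-successor that is not $b$-consistent.

Since $Z\Vdash\K_a\hK_b\top$, we get from~\eqref{eq:deviate} that $\rho$ is a single position. Let $H$ be its $\sim_a$-class in $\pos$. The state $(\chi,\J,\rho)$ is an $a$-successor of $Z$. It satisfies $\X\hK_a\K_b\bot$ by~\eqref{eq:deviate}, and therefore it satisfies $\Delta$.

For a uniform strategy $\sigma$ of $b$, let $\chi_\sigma$ be $\chi$ with $\sigma$ assigned to $b$. Let $M_\sigma$ be the epistemic model $\pos$ with an extra atom $\tau$, true at $v$ if{f} $(\chi_\sigma,\F,v)\Vdash\tau$. Its value at $v$ depends on $\sigma$ only through $\sigma(v)$. For $v\in H$, the state $(\chi_\sigma,\F,v)$ is an $a$-successor of $Z$ and satisfies $\nu'$ by Lemma~\ref{l:full}. So $\Psi^b$ holds throughout $H$ in every $M_\sigma$. Since $\J_a=\Ag\setminus\{b\}$, the truth of $\Delta$ at $(\chi,\J,\rho)$ yields strategies $\sigma_1$ and $\sigma_0$ such that $\tau$ is true throughout $H$ in $M_{\sigma_1}$ and false throughout $H$ in $M_{\sigma_0}$.

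For a union $Y\subseteq\pos$ of $\sim_b$-classes, let $\sigma_Y$ follow $\sigma_1$ on $Y$ and $\sigma_0$ on all other histories. This strategy is uniform. Let $H^+$ be the union of the $\sim_b$-classes that meet $H$, and let $v'$ be the end of an $i$-path from a point of $H^+$. Then $v'$ is also the end of an $i$-path from a point of $H$. By~\eqref{eq:uspy}, $\tau$ is true at $v'$ for $\sigma_{H^+}$ and false for $\sigma_0$. These strategies agree outside $H^+$, so $v'\in H^+$. Together with $\Gamma$, this shows that the set $B$ of tile points in $H^+$ is non-empty and satisfies the first assumption of Lemma~\ref{l:grid}.

Let $w,u,u'$ be as in the second assumption, and suppose $u\not\sim_b u'$. Let $Y$ be the $\sim_b$-class of $u$. The $\sim_b$-classes of $w$, $u$, and $u'$ all meet $H$. So in $M_{\sigma_Y}$, we have $\hK_b\tau$ at $u$ and $\hK_b\lnot\tau$ at $u'$, and~\eqref{eq:usquare} fails at a point of $H$. This contradiction shows $u\sim_b u'$, and Lemma~\ref{l:grid} yields a periodic tiling.

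Thus validity is $\Pi^0_1$-hard. Lemma~\ref{l:prefix} does not change the assignment, so hardness transfers to $\I$-validity for every $\I\neq\F$. The upper bound of Theorem~\ref{th:main} carries over, since uniformity is a decidable condition on each duration separately. Theorem~\ref{th:full} carries over as well, since the states built in its proof use constant strategies.
\end{proof}

The next-operator is essential for this theorem. Without it, a uniform strategy can be replaced by a single blind opening move. Strategies then behave like additional coordinates of a global state, as in~\cite{HM18}. We use this to translate into the guarded fragment of first-order logic, which has a decidable satisfiability problem and the finite model property~\cite{Gra99}.

\begin{theorem}\label{th:uniformK}
In the uniform semantics, validity for $\langK$ is decidable.
\end{theorem}
\begin{proof}
We decide satisfiability of $\phi\in\langK$. If the duration is $0$ or $|\Ac|=1$, all states are consistent for all agents, and $\phi$ is evaluated as in the epistemic model of all histories of that duration. So $\phi$ is true at such a state if{f} it is satisfiable in a finite epistemic model, which is decidable~\cite{FHMV95}. Call the remaining states \emph{proper}.

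Let $D(\chi,\rho)$ be the set of agents $c$ such that $\rho$ is not consistent with $\chi$ for $\{c\}$. Thus $(\chi,\I,\rho)$ is $x$-consistent if{f} $D(\chi,\rho)\cap\I_x=\emptyset$. We use a tuple $\bar v$ of variables, consisting of $z$ and of $o_c,y_c$ for $c\in\Ag$, a relation symbol $R$ of the same arity, and a unary predicate for each atom. For $D\subseteq\Ag$, define $\psi^{D,\I}$ as follows. We set $p^{D,\I}:=p(z)$ and let the translation commute with the Boolean connectives. If $D\cap\I_x\neq\emptyset$, then $(\K_x\psi)^{D,\I}:=\top$. Otherwise,
\[
(\K_x\psi)^{D,\I}:=\forall\bar u\,\Big(R(\bar v)\to\bigwedge\big\{\psi^{D',\I'}\ \big|\ \I[x]\subseteq\I',\ D'\cap\I'_x=\emptyset\big\}\Big),
\]
where $\bar u$ lists all variables of $\bar v$ except $o_x$ and the $y_c$ with $c\in\I_x$. By induction, $\psi^{D,\I}$ depends on $\I$ only through its words of length at most $\kd(\psi)+2$. So the conjunctions are finite, and we can compute the guarded sentence
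\[
\phi^*:=\exists\bar v\,\Big(R(\bar v)\land\bigvee_{D,\I}\phi^{D,\I}\Big).
\]
We show that $\phi$ is true at a proper state if{f} $\phi^*$ has a model.

Let $x\in S\subseteq\Ag$. An \emph{$(x,S)$-neighbour} of a pair $(\chi,\rho)$ is a pair $(\chi',\rho')$ such that $\rho\sim_x\rho'$, $\chi'$ agrees with $\chi$ on $S$, and $D(\chi',\rho')\cap S=\emptyset$. An $(x,S)$-neighbour of a tuple $r\in R$ is a tuple in $R$ that agrees with $r$ in the coordinates $o_x$ and $y_c$ for $c\in S$. A relation between pairs and tuples is a \emph{link} if the following conditions hold whenever $(\chi,\rho)$ is linked to $r$:
\begin{enumerate}
\item $\rho$ and the $z$-coordinate of $r$ satisfy the same atoms;
\item if $x\in S\subseteq\Ag\setminus D(\chi,\rho)$, each $(x,S)$-neighbour of $(\chi,\rho)$ is linked to an $(x,S)$-neighbour of $r$;
\item if $x\in S\subseteq\Ag\setminus D(\chi,\rho)$, $r'$ is an $(x,S)$-neighbour of $r$, and $D'\cap S=\emptyset$, then some $(x,S)$-neighbour $(\chi',\rho')$ of $(\chi,\rho)$ with $D(\chi',\rho')=D'$ is linked to $r'$.
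\end{enumerate}
If $(\chi,\rho)$ is linked to $r$, then for all $\I$ and $\psi$,
\begin{equation}\label{eq:link}
(\chi,\I,\rho)\Vdash\psi\quad\text{if{f}}\quad r\text{ satisfies }\psi^{D(\chi,\rho),\I}.
\end{equation}
This follows by induction on $\psi$. In the case of $\K_x$, both sides are true if $D(\chi,\rho)$ meets $\I_x$. Otherwise, put $S:=\I_x$. By~\eqref{eq:grow}, the $x$-successors are the states $(\chi',\I',\rho')$ such that $(\chi',\rho')$ is an $(x,S)$-neighbour, $\I[x]\subseteq\I'$, and $D(\chi',\rho')\cap\I'_x=\emptyset$. Conditions~2 and~3 now give the two directions.

Assume that $\phi$ is true at a proper state of duration $n$. For each uniform assignment $\xi$ and each $\rho\in P_n(\xi)$, put a tuple $r(\xi,\rho)$ into $R$. Its coordinate $z$ is $\rho$, with the same atoms, $o_c$ is the $\sim_c$-class of $\rho$, and $y_c$ is $\xi(c)$. Link $(\chi,\rho)$ to $r(\xi,\rho)$ if $\chi$ and $\xi$ agree outside $D(\chi,\rho)$. Every pair of duration $n$ is linked to some tuple: for $c\in D(\chi,\rho)$, let $\xi(c)$ depend only on the duration and repeat the actions of $c$ in $\rho$. This gives condition~2. For condition~3 with $r'=r(\xi',\rho')$, obtain $\chi'$ from $\xi'$ by giving each $c\in D'$ a constant strategy that differs from her first action in $\rho'$. By~\eqref{eq:link}, $\phi^*$ has a model.

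Conversely, take a finite model of $\phi^*$. Let the actions be its elements and one extra object. The positions are $(r,0)$ and $(r,1)$ for $r\in R$, and a sink. The joint action $c\mapsto y_c(r)$ leads from $(r,0)$ to $(r,1)$, and we call this history $\rho_r$. All other transitions lead to the sink. The atoms at $(r,1)$ are those of $z(r)$. No agent distinguishes two actions or two positions of the form $(r,0)$. We let $(r,1)\sim_c(r',1)$ if{f} $o_c(r)=o_c(r')$, and we relate no other distinct positions.

The histories $\sim_x$-related to $\rho_r$ are exactly the $\rho_{r'}$ with $o_x(r')=o_x(r)$. A uniform strategy plays the same \emph{opening} at all positions $(r,0)$, and $c\in D(\chi,\rho_r)$ holds if{f} the opening of $\chi(c)$ differs from $y_c(r)$. Link $(\chi,\rho_r)$ to $r$ for every uniform $\chi$. Conditions~1 and~2 follow from this description. For condition~3, keep $\chi$ on $S$, and give each other agent $c$ a constant strategy that differs from $y_c(r')$ exactly if $c\in D'$. In the same way, $D(\chi,\rho_r)$ can be made equal to any given set. By~\eqref{eq:link}, $\phi$ is true at a proper state.
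\end{proof}

\section{Conclusion}

We showed that, for two or more agents, the logic of information perspectives has no complete recursive axiomatization, even for individual knowledge alone. Among fixed perspectives, only the fully informed one has an axiomatizable logic. Requiring uniform strategies makes validity for $\langK$ decidable, but the dichotomy returns with the next-operator.

Our reductions exploit that atoms describe positions and not strategies. We therefore leave open whether the valid schemas, that is, the formulas all of whose substitution instances are valid, can be axiomatized. We also leave open the exact complexity of validity over infinite game structures, for which we only gave a lower bound.

\end{document}
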